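# On the Choice of One Dimension for a Regression Function and Its Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nested least-squares estimators in a random design regression model, and ask whether the dimension selected for the regression function can be kept for its derivatives. For an arbitrary basis and a loss of Sobolev type, Mallows' choice satisfies an oracle inequality if and only if the models satisfy a Bernstein and a Jackson inequality. We apply this to the trigonometric, Hermite, Laguerre and Legendre bases. We then compute exact constants. For trigonometric models in dimension $d$ with an unknown continuous positive design density, one dimension can be within a factor $C_r$ of the oracle for each derivative of order $r$ if and only if $C_rC_s\ge (d+2s)/(d+2r)$ for all $r<s$. An explicit family of contrasts attains this whole region, including the constant $1$ for any prescribed derivative. The exact worst-case price of cross-validation is $1+2r/d$. For Hermite models and a standard normal design, the exact price of Mallows' criterion for the first derivative is $5$.

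## 1. Introduction

Suppose that $(X_i,Y_i)$, $1\le i\le n$, are observed in the regression model
$$Y_i=b(X_i)+\varepsilon_i .$$
The $X_i$ are i.i.d. with an unknown density $f$ on an interval, a cube or a torus. The errors are i.i.d., centered, of variance $\sigma^2>0$, and independent of the design. We estimate $b$ by least squares on a space of dimension $m$, and its derivatives by differentiating the fit. Our subject is the choice of $m$.

### 1.1. Motivation and bibliographical elements

The derivative is not observed, so that its estimation error cannot be cross-validated. Special selection rules have therefore been designed for it; see Rice [17] and Charnigo *et al.* [3]. For least-squares projection estimators, Comte and Marie [7] use a Goldenshluger–Lepski rule, as they find no suitable contrast to minimize, and they note that this rule is hard to calibrate. In their simulations, however, the best dimensions for $b$ and for $b'$ almost coincide. They suggest that one might simply keep for $b'$ the dimension selected for $b$ by the penalized criterion of [6]. We determine when this is right and what it costs.

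At the level of minimax rates, it is classical that one estimator can serve for a function and its derivatives (Stone [20], Yatracos [22]; see Liu and Li [14] for an adaptive result). Efromovich [9] obtains sharp minimax constants simultaneously, by shrinkage. For a given function the question is more delicate. Wahba and Wang [21] found that the optimal regularization parameter is insensitive to the loss in some regimes and not in others.

The closest results concern inverse problems. Chernousova and Golubev [4] and Li and Werner [11] bound the strong risk of estimators tuned for prediction. Blanchard *et al.* [1] compare weak and strong oracles for the truncated singular value decomposition. Jahn and Kirilin [10] prove that generalized cross-validation matches the strong oracle up to a large constant when the singular values decay polynomially. In these works the estimator and the loss are diagonal in the same basis, and in that setting an oracle inequality with an unspecified constant is not new. Under a non-uniform design, the usual bases do not diagonalize the derivative loss. To our knowledge, neither a characterization for general models nor the exact constants were known.

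### 1.2. Contributions of the paper

Our first result (Theorem 3.2) characterizes the bases for which Mallows' dimension satisfies a nonasymptotic oracle inequality in a stronger norm. The answer depends on the design in a subtle way. For trigonometric models and $f(x)\asymp|x|^\mu$, the inequality holds if and only if $\mu\ne1$. For Hermite models, it holds for Gaussian designs and fails for polynomial tails. For Legendre models it fails for every design, and the selected estimator can be inconsistent although the oracle is consistent.

Our main result (Theorem 5.2) determines all the efficiencies that one dimension can achieve simultaneously for $b$ and its derivatives, for trigonometric models. It also provides a contrast for derivatives: a reweighted sum of the successive drops of the residual sum of squares is asymptotically efficient. This contrast needs no calibration and no estimate of $f$. We deduce that cross-validation loses at most a factor $3$ for $b'$ in dimension one, that $3$ is sharp, and that nothing is lost when the approximation errors of $b$ decay regularly. In the last case the oracle dimensions for $b$ and $b'$ are equivalent, which is the phenomenon reported in [7]. Finally, Theorem 5.4 gives the exact constant in a non-compact case where the loss is not even asymptotically diagonal.

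The estimators are defined in Section 2. Section 3 contains the characterization, and Section 4 applies it to the four bases of [7]. Exact constants are given in Section 5. Section 6 concludes, and all proofs are in Section 7.

## 2. Definition of the estimators

Write $\langle g,h\rangle_f=\int ghf$ and $\langle g,h\rangle_n=n^{-1}\sum_i g(X_i)h(X_i)$. The associated norms and distances are $\|\cdot\|_f$, $\|\cdot\|_n$, $\operatorname{dist}_f$ and $\operatorname{dist}_n$.

Let $(\varphi_j)_{j\ge1}$ be bounded functions, linearly independent and total in $\mathbb L^2(f)$. Put $S_0=\{0\}$ and $S_m=\operatorname{span}(\varphi_1,\dots,\varphi_m)$. Let $(\psi_j)$ be the Gram–Schmidt orthonormalization of $(\varphi_j)$ in $\mathbb L^2(f)$, and $\Pi_m$ the orthogonal projection on $S_m$.

We select among the dimensions $0\le m\le M$. Set
$$\delta_n=\sup_{t\in S_M\setminus\{0\}}\left|\frac{\|t\|_n^2}{\|t\|_f^2}-1\right|,\qquad \Omega=\{\delta_n\le 1/2\},\qquad K(M)=\sup_x\sum_{j\le M}\psi_j(x)^2 .$$
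By Cohen *et al.* [5, Theorem 1], for each $\delta\in(0,1)$ there is $c_\delta>0$, depending only on $\delta$, such that
$$\mathbb P(\delta_n>\delta)\le 2M\exp(-c_\delta n/K(M)).\tag{1}$$
On $\Omega$, let $(\widehat\psi_j)_{j\le M}$ be the Gram–Schmidt orthonormalization for $\langle\cdot,\cdot\rangle_n$. The least-squares estimator on $S_m$ is
$$\widehat b_m=\sum_{j\le m}y_j\widehat\psi_j,\qquad y_j=\langle Y,\widehat\psi_j\rangle_n .$$
Outside $\Omega$ we set all estimators to zero. With $\operatorname{RSS}(m)=\|Y-\widehat b_m\|_n^2$, we have $y_j^2=\operatorname{RSS}(j-1)-\operatorname{RSS}(j)$. Ties below are broken by taking the smallest index.

**Rule 1.** For a fixed $\kappa>1$, the usual penalized choice for $b$ is
$$\widehat m=\arg\min_{0\le m\le M}\{\operatorname{RSS}(m)+\kappa\sigma^2m/n\}.$$

**Rule 2.** For a real $q\ge0$, a design in dimension $d$, and $\widehat\sigma^2=\operatorname{RSS}(M)$, put
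$$\widehat m_q=\arg\min_{0\le m\le M}\ \sum_{j\le m}j^{2q/d}\left(\frac{2\widehat\sigma^2}{n}-y_j^2\right).\tag{2}$$
For $q=0$ this is Mallows' $C_p$. Formally, (2) is the unbiased risk criterion of a diagonal inverse problem (Cavalier *et al.* [2]), applied here to the empirical Gram–Schmidt coefficients.

## 3. Risk bounds for an arbitrary basis

### 3.1. The transfer property

In Sections 3 and 4 the errors are sub-Gaussian: $\mathbb E e^{c\varepsilon_1^2}<\infty$ for some $c>0$. The loss is $N^2$, where $N\ge\|\cdot\|_f$ is a norm induced by a scalar product on a vector space $\mathcal D$, with $\bigcup_mS_m\subset\mathcal D\subset\mathbb L^2(f)$. The main example is
$$N(g)^2=\|g\|_f^2+\|g'\|_f^2.\tag{3}$$
Constants, including those implied by $\lesssim$ and $\asymp$, may depend on the basis, $f$, $N$, $\kappa$ and the law of the errors. In the nonasymptotic bounds they do not depend on $n$, $M$, $m$ or $b$. We write $\mathbb E_\Omega$ for the expectation given $\Omega$.

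We say that the **transfer property** holds if
$$\mathbb E_\Omega N(\widehat b_{\widehat m}-b)^2\lesssim\min_{0\le m\le M}\mathbb E_\Omega N(\widehat b_m-b)^2+\frac{\sigma^2}{n}$$
for every $b\in\mathcal D$ and all $n,M\ge1$ such that $\mathbb P(\Omega)\ge1/2$. Note that $\widehat m$ does not depend on $N$.

### 3.2. A necessary and sufficient condition

For $\alpha>0$, consider the following Bernstein and Jackson inequalities (see [8, Chapter 7]), required for all $m\ge1$:
$$N(t)^2\lesssim m^\alpha\|t\|_f^2\qquad(t\in S_m),\tag{$\mathrm B_\alpha$}$$
$$\inf_{t\in S_m}\{N(t)^2+m^\alpha\|g-t\|_f^2\}\lesssim N(g)^2\qquad(g\in\mathcal D).\tag{$\mathrm J_\alpha$}$$
The next assumption concerns the loss, and not the basis.

**Assumption 3.1.** There are an orthonormal basis $(e_j)$ of $\mathbb L^2(f)$, contained in $\mathcal D$, and a nondecreasing sequence $\nu_j\asymp j^\alpha$, such that $N(g)^2=\sum_j\nu_j\langle g,e_j\rangle_f^2$ on $\mathcal D$.

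This is Weyl's law. It holds with $\alpha=2r/d$ for the Sobolev norm of order $r$ on a cube or a torus, when $f$ is bounded above and away from zero.

**Theorem 3.2.**

(i) *If $(\mathrm B_\alpha)$ and $(\mathrm J_\alpha)$ hold, then so does the transfer property. Moreover, when $\mathbb P(\Omega)\ge 1/2$,*
$$\mathbb E_\Omega N(\widehat b_{\widehat m}-b)^2\lesssim\min_{1\le m\le M}\Big\{\inf_{t\in S_m}N(b-t)^2+\frac{\sigma^2m^{1+\alpha}}n\Big\}.\tag{4}$$

(ii) *Under Assumption 3.1, the transfer property holds if and only if $(\mathrm B_\alpha)$ and $(\mathrm J_\alpha)$ hold.*

To treat designs for which Assumption 3.1 may fail, put $V(m)=\sum_{j\le m}N(\psi_j)^2$.

**Proposition 3.3.** *Suppose that the transfer property holds, and let $\alpha>0$.*

(a) *If $V(m)\gtrsim m^{1+\alpha}$, then $(\mathrm J_\alpha)$ holds.*

(b) *If $V(m)\lesssim m^{1+\alpha}$, then $(\mathrm B_\alpha)$ holds.*

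(c) *If $V(m)\gtrsim m^{1+\alpha}$ and $\sup_{N(g)\le1}\operatorname{dist}_f(g,S_m)^2\gtrsim m^{-\alpha}$, then $V(m)\lesssim m^{1+\alpha}$.*

## 4. Examples of bases

Here $d=1$, $N$ is given by (3), and $\mathcal D$ consists of the locally absolutely continuous functions with $N(g)<\infty$. The trigonometric basis lives on the circle, identified with $[-1/2,1/2]$. The Hermite, Laguerre and Legendre models consist of the functions $P(x)e^{-x^2/2}$ on $\mathbb R$, $P(x)e^{-x}$ on $\mathbb R_+$, and $P(x)$ on $[-1,1]$, where $P$ is a polynomial of degree less than $m$.

**Theorem 4.1.**

(i) **Trigonometric basis.** *If $f(x)\asymp|x|^\mu$ with $\mu\ge0$, the transfer property holds if and only if $\mu\neq1$.*

(ii) **Hermite basis.** *It holds if $f$ is comparable to a centered Gaussian density. Conversely, if it holds and $f(x)\gtrsim e^{-Ax^2}$ for some $A>0$, then $X_1$ is sub-Gaussian.*

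(iii) **Laguerre basis.** *It fails for every exponential density.*

(iv) **Legendre basis.** *It fails for every density.*

In particular, it fails for Hermite models under the condition $f(x)\gtrsim(1+x^2)^{-k}$ discussed in [7]. Concerning (i), it is known that Jackson's inequality can fail for doubling weights [15].

A failure can be severe even for a fixed function.

**Proposition 4.2.** *Take the Legendre basis, the uniform design, Gaussian errors and $M=\lfloor n^{2/5}\rfloor$. There is $b\in\mathcal D$ such that*
$$\min_{m\le M}\mathbb E_\Omega N(\widehat b_m-b)^2\to0\qquad\text{and}\qquad\limsup_{n\to\infty}\mathbb E_\Omega N(\widehat b_{\widehat m}-b)^2=\infty .$$

## 5. Exact constants and an efficient adaptive estimator

We now fix $b$ and let $n\to\infty$.

**Assumption 5.1.** $\mathbb E\varepsilon_1^4<\infty$, $M=M_n\to\infty$ and $K(M)\log n=o(n)$.

Let $\nabla^rg$ be the tensor of all derivatives of order $r$, with its Euclidean norm. A *selector* is any sequence of random integers $k\in[0,M]$. It is allowed to depend on $b$ and $f$. The loss, and the inefficiency of $k$, at order $r$ are
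$$L_r(m)=\|\nabla^r(\widehat b_m-b)\|_f^2,\qquad \mathcal E_r(k)=\frac{L_r(k)}{\min_{0\le m\le M}L_r(m)} .$$
The minimizer $m_r^*$ of $L_r$ is the oracle dimension.

### 5.1. The trigonometric basis

Take the real trigonometric basis of the torus $\mathbb T^d$, ordered by nondecreasing Euclidean norm of the frequency. Suppose that $f$ is continuous and positive. Then $K(M)\asymp M$, so that $M=\lfloor n/\log^2n\rfloor$ is allowed. Let $H^r_*$ be the Sobolev space $H^r(\mathbb T^d)$ with the trigonometric polynomials removed.

**Theorem 5.2.** *Let Assumption 5.1 hold.*

(i) *For every real $q\ge0$, every integer $r\ge0$ and every $b\in H^r_*$,*
$$\mathcal E_r(\widehat m_q)\le\max\left\{\frac{d+2r}{d+2q},\ \frac{d+2q}{d+2r}\right\}+o_P(1).$$
*In particular, $\mathcal E_r(\widehat m_r)\to1$ in probability.*

(ii) *There is $b\in C^\infty$, not a trigonometric polynomial, with the following property. If $r<s$ and a selector satisfies $\mathcal E_r\le C_r+o_P(1)$ and $\mathcal E_s\le C_s+o_P(1)$, then*
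$$C_rC_s\ge\frac{d+2s}{d+2r}.\tag{5}$$

(iii) *Let $\mathcal R$ be a nonempty set of orders and $C_r\in[1,\infty)$ for $r\in\mathcal R$. There is a selector satisfying $\mathcal E_r\le C_r+o_P(1)$ for all $r\in\mathcal R$ and all $b\in H_*^r$ if and only if (5) holds for all $r<s$ in $\mathcal R$. In that case $\widehat m_q$ is such a selector, with $d+2q=\inf_{r\in\mathcal R}C_r(d+2r)$.*

For $d=1$ and the pair $(b,b')$, the attainable region is $C_0C_1\ge3$. The best common constant is $\sqrt3$, reached at $q=(\sqrt3-1)/2$.

The next result covers the rules used in practice for $b$. Their efficiency for $b$ itself is classical (Shibata [19], Li [12]); we include a short proof adapted to our assumptions.

**Theorem 5.3.** *Let Assumption 5.1 hold, and let $r\ge1$ and $b\in H^r_*$. Let $k$ be a selector with $\mathcal E_0(k)\to1$ in probability. This is the case for $C_p$, AIC, generalized cross-validation and leave-one-out cross-validation. Then*
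$$\mathcal E_r(k)\le1+\frac{2r}d+o_P(1).$$
*For the function of Theorem 5.2(ii), no such selector has a smaller constant.*

*Suppose moreover that $T(m)=\operatorname{dist}_f(b,S_m)^2$ satisfies $T(\lfloor um\rfloor)/T(m)\to u^{-\gamma}$ for all $u>1$, with $2r/d<\gamma\le\infty$. Then $k/m_r^*$, $m_0^*/m_r^*$ and $\mathcal E_r(k)$ tend to $1$ in probability.*

Both theorems hold for the tensor cosine basis on $[0,1]^d$, with $H^r$ defined through even periodic extension. The proofs are the same, restricted to functions that are even in each variable. For the gradient, this imposes no boundary condition on $b$ or $f$.

### 5.2. The Hermite basis

**Theorem 5.4.** *Take the Hermite basis and the design $\mathcal N(0,\varsigma^2)$, and let Assumption 5.1 hold. Put*
$$\rho=\frac{\varsigma^2}{1+\varsigma^2},\qquad P=\max\left\{\frac{2(1+\rho)^2}{1+\rho^2},\ \frac{1+\rho^2}{(1-\rho)^2}\right\}.$$
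*Let $b\in\mathcal D$ with $b'\notin\bigcup_mS_m$. Every selector with $\mathcal E_0(k)\to1$ in probability, in particular $C_p$, satisfies*
$$\mathcal E_1(k)\le P+o_P(1).$$
*For some such $b$, no such selector has a smaller constant.*

For the standard normal design, $P=5$.

## 6. Concluding remarks

Keeping the dimension selected for $b$ is safe exactly when the models satisfy matching direct and inverse inequalities for the design at hand. For trigonometric models with a continuous positive density, the price is at most $1+2r/d$, and criterion (2) removes it at no computational cost.

The results have three limits. The constants of Section 5 are asymptotic, for a fixed function. All comparisons are made within the stable range of dimensions, which is short for Hermite models with a Gaussian design. Finally, (5) constrains the choice of a dimension, and not estimators that also shrink coefficients, such as those of [9] and of the monotone class in [13].

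## 7. Proofs

### 7.1. Notations

Put $v=\sigma^2/n$. On $\Omega$, write $y_j=\theta_j+\zeta_j$, with $\theta_j=\langle b,\widehat\psi_j\rangle_n$ and $\zeta_j=\langle\varepsilon,\widehat\psi_j\rangle_n$. Given the design, the $\zeta_j$ are centered, uncorrelated and of variance $v$. Let $\mathbb E_X$ be the expectation given the design, $\widehat\Pi_m$ the empirical projection on $S_m$, and $Z_m=\sum_{j\le m}\zeta_j^2$.

The empirical Gram matrix $\widehat G_m$ of $\psi_1,\dots,\psi_m$ satisfies $\|\widehat G_m-I\|_{\rm op}\le\delta_n$. If $H_m$ is their Gram matrix for $N$, then $\sum_{j\le m}N(\widehat\psi_j)^2=\operatorname{Tr}(\widehat G_m^{-1}H_m)$. Hence, on $\Omega$,
$$\tfrac23V(m)\le\sum_{j\le m}N(\widehat\psi_j)^2\le2V(m).\tag{6}$$

### 7.2. Proof of Theorem 3.2(i)

If $t$ realizes the infimum in $(\mathrm J_\alpha)$, then $\|\Pi_mg-t\|_f\le\|g-t\|_f$. So $(\mathrm B_\alpha)$ gives
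$$N(g-\Pi_mg)^2+m^\alpha\|g-\Pi_mg\|_f^2\lesssim N(g)^2.\tag{7}$$
Fix $1\le m\le M$, and set
$$A=\inf_{t\in S_m}N(b-t)^2,\qquad U=A+M^\alpha\|b-\Pi_Mb\|_n^2.$$
Applying (7) to $b-t$ gives $N(b-\Pi_kb)^2+k^\alpha\|b-\Pi_kb\|_f^2\lesssim A$ for all $k\ge m$. In particular $\mathbb E_\Omega U\lesssim A$. On $\Omega$, for $m\le k\le M$,
$$\|b-\Pi_kb\|_n^2\le2\|b-\Pi_Mb\|_n^2+3\|b-\Pi_kb\|_f^2\lesssim k^{-\alpha}U.\tag{8}$$
Since $\widehat b_k-\Pi_kb=\widehat\Pi_k(b-\Pi_kb)+\sum_{j\le k}\zeta_j\widehat\psi_j$, it follows from $(\mathrm B_\alpha)$ that
$$N(\widehat b_k-b)^2\lesssim U+k^\alpha Z_k\qquad(m\le k\le M).\tag{9}$$

*Case $\widehat m\le m$.* By minimality, $\|\widehat b_m-\widehat b_{\widehat m}\|_n^2\le\kappa vm$. Then $(\mathrm B_\alpha)$ and (9) give $N(\widehat b_{\widehat m}-b)^2\lesssim U+m^\alpha Z_m+vm^{1+\alpha}$.

*Case $\widehat m=k>m$.* We must bound $k^\alpha Z_k$. Choose $\kappa'>1$ and $\eta\in(0,1)$ with $\kappa'<\kappa(1-\eta)$. The Hanson–Wright inequality [18], applied to a projection of rank $j$, reads
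$$\mathbb P_X(Z_j>v(j+x))\le2e^{-c\min(x^2/j,\,x)}\qquad(x>0).$$
Therefore $\Xi=\sum_{j\le M}j^\alpha Z_j\mathbf 1\{Z_j>\kappa'vj\}$ satisfies $\mathbb E_X\Xi\lesssim v$. If $Z_k>\kappa'vk$, then $k^\alpha Z_k\le\Xi$.

Otherwise $k^\alpha Z_k\lesssim vk^{1+\alpha}$. Put $l=\lfloor\eta k\rfloor$. If $l<m$, then $k<m/\eta$. If $l\ge m$, minimality gives
$$\kappa(1-\eta)vk\le\sum_{l<j\le k}y_j^2\le\big(\|b-\Pi_lb\|_n+\sqrt{\kappa'vk}\big)^2,$$
and (8) yields $vk^{1+\alpha}\lesssim U$.

In all cases $N(\widehat b_{\widehat m}-b)^2\lesssim U+m^\alpha Z_m+vm^{1+\alpha}+\Xi$, which proves (4).

On $\Omega$ we have $\operatorname{dist}_f(\widehat\psi_j,S_{j-1})^2\ge2/3$. Hence $N(\widehat\psi_j)^2\gtrsim j^\alpha$, by (7) for $j\ge2$ and by $N\ge\|\cdot\|_f$ for $j=1$. The conditional bias–variance decomposition then gives
$$\mathbb E_\Omega N(\widehat b_m-b)^2\gtrsim A+vm^{1+\alpha}.$$
For $m=0$, the term of index $1$ in (4) is at most $N(b)^2+v$. The transfer property follows. ∎

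### 7.3. Proof of Proposition 3.3 and Theorem 3.2(ii)

**Step 1: a limit model.** Fix $M$ and $g\in\mathcal D$. Take $b=\sqrt v\,g$ and let $n\to\infty$. Then $\mathbb P(\Omega)\to1$ and $\widehat\psi_j\to\psi_j$ in probability. The vector $(y_j/\sqrt v)_{j\le M}$ converges in law to $(z_j)$, where $z_j=\langle g,\psi_j\rangle_f+\xi_j$ and the $\xi_j$ are i.i.d. standard normal.

Let $\widetilde m$ be the almost surely unique minimizer of $\sum_{j\le m}(\kappa-z_j^2)$ over $0\le m\le M$, and put $\widetilde g=\sum_{j\le\widetilde m}z_j\psi_j$. The transfer property, Fatou's lemma, (6) and $V(m)\ge1$ give
$$\mathbb EN(\widetilde g-g)^2\lesssim1+N(g)^2,\qquad\mathbb EN(\widetilde g-g)^2\lesssim V(m)\ \text{ if }g\in S_m,\ 1\le m\le M.\tag{10}$$

**Step 2: signals that are discarded.** A random walk with negative drift stays negative with positive probability. So the event $\{\sum_{j\le l}\xi_j^2<\kappa'l\text{ for all }l\ge1\}$ has probability $p>0$, for a fixed $\kappa'\in(1,\kappa)$.

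Suppose that $g\in S_m$ and $\|\Pi_lg\|_f\le(\sqrt\kappa-\sqrt{\kappa'})\sqrt l$ for all $l$. Then $\widetilde m=0$ on this event, and (10) gives $pN(g)^2\lesssim V(m)$. By homogeneity,
$$N(t)^2\lesssim V(m)\max_{1\le l\le m}\frac{\|\Pi_lt\|_f^2}l\qquad(t\in S_m).\tag{11}$$

**Step 3: signals that are kept.** Take $M=2m$, and suppose that $\|\Pi_{2m}g-\Pi_mg\|_f^2=3\kappa m$. The event $\{\sum_{m<j\le2m}\langle g,\psi_j\rangle_f\,\xi_j\ge0\}$ has probability $1/2$. On it, $\sum_{m<j\le2m}z_j^2\ge3\kappa m$. Hence $\widetilde m>m$, and $\widetilde m$ is then a function of $(\xi_j)_{j>m}$.

Integrating in $\xi_1,\dots,\xi_m$ gives $\mathbb EN(\widetilde g-g)^2\ge V(m)/2$. As $N(g)\ge1$, (10) and homogeneity yield
$$\|\Pi_{2m}g-\Pi_mg\|_f^2\lesssim\frac m{V(m)}N(g)^2\qquad(g\in\mathcal D).\tag{12}$$

**Step 4: stability of the projections.** Take $M=m$ and $N(g)^2=V(m)$. Put $h=g\pm\sqrt{2\kappa m}\,\psi_m$, with the sign chosen so that $\langle h,\psi_m\rangle_f^2\ge2\kappa m$. By (11), $mN(\psi_m)^2\lesssim V(m)$, and so $N(h)^2\lesssim V(m)$.

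For the signal $h$, we have $\widetilde m=m$ with probability at least $1/2$. On that event,
$$\widetilde h-h=\Pi_mg-g+\sum_{j\le m}\xi_j\psi_j.$$
By (10), $N(g-\Pi_mg)^2\lesssim V(m)$. Thus $N(\Pi_mg)\lesssim N(g)$ on $\mathcal D$.

**Step 5: conclusion.** The basis is total, so that summing (12) gives
$$\|g-\Pi_mg\|_f^2\lesssim N(g)^2\sum_{k\ge0}\frac{2^km}{V(2^km)}.\tag{13}$$
With Step 4, this proves (a).

Under the hypothesis of (b), (11) gives $N(t)\lesssim2^{k\alpha/2}\|t\|_f$ on $S_{2^k}\ominus S_{2^{k-1}}$. Summing over dyadic blocks proves $(\mathrm B_\alpha)$.

Under the hypotheses of (c), the series in (13) is $\gtrsim m^{-\alpha}$, while its terms with $k>k_0$ add up to $O(2^{-k_0\alpha}m^{-\alpha})$. For a large fixed $k_0$, one of the terms with $k\le k_0$ is therefore $\gtrsim m^{-\alpha}$. For that term, $V(m)\le V(2^km)\lesssim m^{1+\alpha}$.

Finally, let Assumption 3.1 hold. Ky Fan's principle gives $V(m)\ge\nu_1+\dots+\nu_m\gtrsim m^{1+\alpha}$. The span of $e_1,\dots,e_{m+1}$ contains some $g\ne0$ orthogonal to $S_m$, and $N(g)^2\le\nu_{m+1}\|g\|_f^2$. So (a), (c) and (b) apply, which proves Theorem 3.2(ii). ∎

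### 7.4. Proof of Theorem 4.1

**The trigonometric case.** Put $h=1/m$ and $w(x)=(|x|+h)^\mu$, where $|x|$ is the distance to $0$ on the circle. We use two results of Mastroianni and Totik [16]. For a doubling weight $f$ and trigonometric polynomials $t$ of degree at most $m$, one has $\|t'\|_f\lesssim m\|t\|_f$. Moreover, $\|t\|_f$ is comparable to the norm in which $f$ is replaced by its average over intervals of radius $1/m$. Here these results give $(\mathrm B_2)$ and $\|t\|_f\asymp\|t\|_w$.

Let $\mu\ne1$. We prove $(\mathrm J_2)$; we may assume that $m\ge3$ and $N(g)=1$. Put $c=g(0)$ if $\mu<1$, and $c=g(1/2)$ if $\mu>1$. By the Cauchy–Schwarz inequality, $|g(x)-c|^2\lesssim|x|^{1-\mu}$.

Let $g_h$ be the continuous function that equals $g$ outside $[-h,h]$ and is affine on $[-h,h]$. On this interval, $|g_h-c|^2\lesssim h^{1-\mu}$ and $|g_h'|^2\lesssim h^{-1-\mu}$. Hence
$$\|g-g_h\|_f\lesssim h,\qquad\|g_h'\|_w\lesssim1.$$
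Take a generalized Jackson kernel $J\in S_m$ [8, Chapter 7], so that $J\ge0$, $\int J=1$ and $\int J(y)(1+m|y|)^{1+\mu/2}dy\lesssim1$. Put $t=J*g_h$. As $w(x+y)\le(1+m|y|)^\mu w(x)$, Minkowski's inequality gives $\|t'\|_w\lesssim1$ and $\|t-g_h\|_w\lesssim h$. Since $f\lesssim w$, $(\mathrm J_2)$ follows, and Theorem 3.2(i) applies.

Let $\mu=1$, and suppose that the transfer property holds. For odd $m$, differentiation maps $S_m$ into itself, with eigenvalues $2\pi\mathrm ik$, $|k|\le(m-1)/2$. By Schur's inequality for the Hilbert–Schmidt norm, $V(m)\gtrsim m^3$. So $(\mathrm J_2)$ holds, by Proposition 3.3(a). Let $g$ be the odd function given by
$$g(x)=\Big(1-\frac{\log(h/(2x))}{\log m}\Big)_+\text{ on }(0,h/2],\quad g(x)=1\text{ on }[h/2,h],\quad g(x)=\frac{\log(1/(2x))}{\log(m/2)}\text{ on }[h,1/2].$$
Then $N(g)^2\lesssim1/\log m$. So there is $t\in S_m$ with $\|t'\|_f=o(1)$ and $\|g-t\|_f=o(h)$ as $m\to\infty$.

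The squared oscillation of $t$ on $[-h,h]$ is at most $2h\int_{-h}^h(t')^2\le2\|t'\|_w^2=o(1)$. On the other hand, $\int_{h/2\le|x|\le h}(g-t)^2=o(h)$. This is impossible, because $g$ equals $1$ on one of these two intervals and $-1$ on the other.

**The Hermite case.** Let $f$ be the $\mathcal N(0,\varsigma^2)$ density, and $\rho=\varsigma^2/(1+\varsigma^2)$. Put $\lambda=1+1/(2\varsigma^2)$. Then $\psi_j$ is a multiple of $H_{j-1}(\sqrt\lambda x)e^{-x^2/2}$. The recurrences for Hermite polynomials give
$$\psi_j'=\sqrt{c_*}\,\big(\sqrt{j-1}\,\psi_{j-1}-\rho\sqrt j\,\psi_{j+1}\big),\qquad c_*=\frac1{2\lambda\rho^2}.$$
Define $z(g)_j=\sqrt j\,\langle g,\psi_j\rangle_f$ for $j\ge1$, and $z(g)_j=0$ for $j\le0$. For $z\in\ell^2(\mathbb Z)$, put
$$F(z)=\sum_{j\in\mathbb Z}(z_{j+2}-\rho z_j)^2,\qquad\text{so that}\qquad(1-\rho)^2\|z\|^2\le F(z)\le(1+\rho)^2\|z\|^2 .$$
Expanding the squares gives
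$$\|g'\|_f^2=c_*F(z(g))+O(\|g\|_f^2),\tag{14}$$
first for smooth compactly supported $g$, and then on $\mathcal D$ by density. Hence $N(g)^2\asymp\sum_jj\langle g,\psi_j\rangle_f^2$, which implies $(\mathrm B_1)$ and $(\mathrm J_1)$. Both inequalities persist when $f$ is replaced by a comparable density.

Conversely, let $f\gtrsim e^{-Ax^2}$, and let $\gamma_j>0$ be the leading coefficient of the polynomial $e^{x^2/2}\psi_j$. Then $\langle\psi_j',\psi_{j+1}\rangle_f=-\gamma_j/\gamma_{j+1}$. Minimizing over monic polynomials $R$ of degree $m$,
$$\gamma_{m+1}^{-2}=\min_R\int R^2e^{-x^2}f\gtrsim\frac{m!}{(2+2A)^m}.$$
By the inequality of arithmetic and geometric means, $V(m)\ge m(\gamma_1/\gamma_{m+1})^{2/m}\gtrsim m^2$. So the transfer property implies $(\mathrm J_1)$.

Define $x_k$ by $\mathbb P(X_1>x_k)=2^{-k}$, and put $\ell_k=x_{k+1}-x_k$. Let $g_k$ be $0$ before $x_k$, $1$ after $x_{k+1}$, and affine in between. Suppose that $\ell_k\ge\eta$ for $m+1$ indices $k\ge2$ of the same parity. Some nontrivial combination $g=\sum c_kg_k$ over these indices is orthogonal to $S_m$.

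The function $g$ is constant on $[x_{k-1},x_k]$ and on $[x_{k+1},x_{k+2}]$, with values differing by $c_k$. Therefore
$$\|g'\|_f^2\le\eta^{-2}\sum c_k^22^{-k}\lesssim\eta^{-2}\|g\|_f^2 ,$$
and $(\mathrm J_1)$ gives $m\lesssim1+\eta^{-2}$. So the $j$th largest of the $\ell_k$ is $O(j^{-1/2})$, and $x_k=O(\sqrt k)$. The left tail is treated in the same way, and $X_1$ is sub-Gaussian.

**The Laguerre case.** If $f(x)=ce^{-cx}$, then $\psi_j$ is a fixed multiple of $e^{-x}$ times the Laguerre polynomial of degree $j-1$ evaluated at $(2+c)x$. Thus
$$\psi_j'=-\psi_j-(2+c)\sum_{i<j}\psi_i,$$
and $V(m)\asymp m^2$. The transfer property would imply $(\mathrm B_1)$. But $t=\psi_1+\dots+\psi_m$ has $\|t\|_f^2=m$ and $N(t)^2\asymp m^3$.

**The Legendre case.** After an affine change of variable, the convex hull of the support of $f$ is $[-1,1]$. Let $\gamma_j>0$ be the leading coefficient of $\psi_j$. Then $\gamma_j/\gamma_{j+1}=\langle x\psi_j,\psi_{j+1}\rangle_f\le1$, and so $\langle\psi_{j+1}',\psi_j\rangle_f=j\gamma_{j+1}/\gamma_j\ge j$. Hence $V(m)\gtrsim m^3$.

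Next, take $g(x)=\sin(Lmx)$, and a step function $\bar f\ge0$ with $\int|f-\bar f|\le1/20$. For $t\in S_m$, the interval splits into $O(m)$ pieces on which $\bar f$ and the sign of $t$ are constant. On a piece of length $\ell$, both $\int g_+^2$ and $\int g_-^2$ equal $\ell/4+O(1/(Lm))$. Therefore, for a large fixed $L$,
$$\|g-t\|_f^2\ge\int_{\{t\le0\}}g_+^2f+\int_{\{t>0\}}g_-^2f\ge\frac{19}{80}-\frac1{20}-O(1/L)\ge\frac18 .$$
Also $N(g)\lesssim m$. By Proposition 3.3(c) and (b), the transfer property would imply $\|t'\|_f\le Cm\|t\|_f$ for polynomials of degree at most $m$. Taylor's formula then gives $\|t(\cdot+h)\|_f\le e^{Cmh}\|t\|_f$ for $h>0$.

For the Chebyshev polynomial of degree $m$, this yields
$$\tfrac12(1+\sqrt h)^m\,\mathbb P(X_1\ge1-h/2)^{1/2}\le e^{Cmh}.$$
Letting $m\to\infty$, we get $1+\sqrt h\le e^{Ch}$, which is false for small $h$. ∎

### 7.5. Proof of Proposition 4.2

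Here $\psi_j=\sqrt{2j-1}\,P_{j-1}$, where $P_j$ is the Legendre polynomial. So $K(M)=M^2$, $\mathbb P(\Omega)\to1$ and $V(m)\asymp m^4$. Put
$$k_i=4^{i^2},\qquad g_i(x)=\int_{-1}^x\psi_{k_i},\qquad b=\sum_{i\ge1}2^{-i}g_i\in\mathcal D.$$
Since $\int_{-1}^xP_j=(P_{j+1}-P_{j-1})/(2j+1)$, the function $g_i$ is a combination of $\psi_{k_i-1}$ and $\psi_{k_i+1}$, and $\|g_i\|_f\asymp1/k_i$.

For a fixed $l=k_i+1$, the risk of $\widehat b_l$ is at most $2N(b-\Pi_lb)^2+O(1/n)$, and $N(b-\Pi_lb)^2\lesssim4^{-i}$. This proves the first claim.

Now take $n=L4^ik_i^3$, where $L$ is a large fixed integer, and $m=k_i-2$. As $i\to\infty$, with probability tending to one,
$$\Big(\sum_{m<j\le l}\theta_j^2\Big)^{1/2}\ge2^{-i-1/2}\|g_i\|_f-\|b-\Pi_lb\|_n>\sqrt{\kappa vl},$$
because $\|b-\Pi_lb\|_f=o(2^{-i}/k_i)$. Given the design, the $\zeta_j$ are independent and Gaussian. The argument of Step 3 in Section 7.3, together with (6), shows that the conditional risk of $\widehat b_{\widehat m}$ is then at least $vV(m)/3\asymp4^{-i}k_i$. This tends to infinity. ∎

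### 7.6. Three lemmas

From now on Assumption 5.1 holds, so that $\delta_n=o_P(1)$ by (1). We work on $\Omega$. A selector is called *divergent* if it tends to infinity in probability. Put
$$Q_\alpha(g)=\sum_jj^\alpha\langle g,\psi_j\rangle_f^2.$$
With $S_x=S_{\lfloor x\rfloor}$, we have for $\alpha>0$
$$Q_\alpha(g)=\int_0^\infty\operatorname{dist}_f(g,S_x)^2\,d(x^\alpha).\tag{15}$$
The right-hand side is monotone in the weight $f$. This is why continuity of $f$ suffices in the first lemma.

**Lemma 7.1.** *In the setting of Section 5.1, let $r\ge1$ and $\alpha=2r/d$. There is $c_r>0$ such that, for every $\eta>0$ and some $C_\eta$,*
$$\big|\,\|\nabla^rg\|_f^2-c_rQ_\alpha(g)\big|\le\eta\,Q_\alpha(g)+C_\eta\|g\|_f^2<\infty\qquad(g\in H^r).$$

*Proof.* Let $Q^w$ be given by (15) with a weight $w$ in place of $f$, and let $\|\cdot\|$ be the unweighted norm. Write $A\preceq B$ if, for every $\eta>0$, $A\le(1+\eta)B+C_\eta\|g\|^2$ on $H^r$.

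By counting lattice points, the frequency $\mathbf k_j$ of $\varphi_j$ satisfies $(2\pi|\mathbf k_j|)^{2r}\sim c_rj^\alpha$ for some $c_r>0$. Hence
$$c_rQ^1(g)\preceq\|\nabla^rg\|^2\preceq c_rQ^1(g).$$
For a smooth positive $p$, Leibniz' rule and the bounds $\|\nabla^ig\|\le\eta\|\nabla^rg\|+C_\eta\|g\|$, $i<r$, give
$$\|p\nabla^rg\|^2\preceq\|\nabla^r(pg)\|^2\preceq\|p\nabla^rg\|^2.$$

Let $p$ be a positive trigonometric polynomial, and $u>1$. For large $x$ we have $pS_x\subset S_{ux}$, and therefore
$$\operatorname{dist}_1(pg,S_{ux})\le\operatorname{dist}_{p^2}(g,S_x),\qquad\operatorname{dist}_{1/p^2}(g,S_{ux})\le\operatorname{dist}_1(g/p,S_x).$$
Integrate against $d(x^\alpha)$. As $u$ is arbitrarily close to $1$, we get $Q^1(pg)\preceq Q^{p^2}(g)$ and $Q^{1/p^2}(g)\preceq Q^1(g/p)$. Consequently
$$\|p\nabla^rg\|^2\preceq c_rQ^{p^2}(g),\qquad c_rQ^{1/p^2}(g)\preceq\|p^{-1}\nabla^rg\|^2.$$
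Choose $p$ uniformly close to $f^{1/2}$ in the first relation, and to $f^{-1/2}$ in the second. Both sides are monotone and homogeneous in the weight. Hence $\|\nabla^rg\|_f^2\preceq c_rQ_\alpha(g)\preceq\|\nabla^rg\|_f^2$. ∎

For $\beta\ge0$ and $0\le m\le l\le M$, put
$$\Theta_\beta(m,l)=\sum_{m<j\le l}j^\beta\theta_j^2,\qquad W_\beta(m,l)=v\,\frac{l^{1+\beta}-m^{1+\beta}}{1+\beta}.$$

**Lemma 7.2.** *For any basis, uniformly in $0\le m<l\le M$,*
$$\sum_{m<j\le l}j^\beta(\zeta_j^2-\mathbb E_X\zeta_j^2)=O_P(vl^{\beta+7/8}),\qquad\Big(\sum_{m<j\le l}j^\beta\theta_j\zeta_j\Big)^2=O_P\big(vl^{\beta+7/8}\,\Theta_\beta(m,l)\big).$$
*The first bound also holds for $\zeta_j=\langle\varepsilon,\chi_j\rangle_n$, where the $\chi_j$ are deterministic functions whose empirical Gram matrix has bounded operator norm on $\Omega$.*

*Proof.* Let $A_l$ be the first sum with $m=0$. It is a centered quadratic form in $\varepsilon$, whose matrix has rank at most $l$ and norm $O(l^\beta/n)$. So $\mathbb E_XA_l^2\lesssim v^2l^{2\beta+1}$.

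Let $\mathcal G$ be the grid formed by $M$ and the squares in $[0,M]$. The sum of $A_l^2/(v^2l^{2\beta+7/4})$ over $l\in\mathcal G\setminus\{0\}$ has bounded expectation. Hence $A_l=O_P(vl^{\beta+7/8})$ uniformly on $\mathcal G$. The gaps of $\mathcal G$ are $O(\sqrt l)$, and $\sum_{j\le l}j^\beta\zeta_j^2$ is monotone in $l$, so that the bound extends to all $l$.

Let $B$ be the sum in the second claim. It is linear in $\varepsilon$, so that $\mathbb E_XB^4\lesssim(vl^\beta\Theta_\beta)^2$. The sum of $B^4/(vl^{\beta+7/8}\Theta_\beta)^2$ over all pairs $m<l$ in $\mathcal G$ therefore has bounded expectation (with $0/0=0$). This proves the claim on the grid.

A general interval $(m,l]$ is the union of a grid interval and at most two pieces of length $O(\sqrt l)$. On such a piece, $\sum j^\beta\zeta_j^2=O_P(vl^{\beta+7/8})$ by the first claim, and the Cauchy–Schwarz inequality concludes. ∎

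We have $\|b-\widehat b_m\|_n^2=\operatorname{dist}_n(b,S_m)^2+Z_m$, with $Z_m\le Z_M=O_P(M/n)$. This is $O_P(1)$ uniformly in $m$, and $o_P(1)$ for divergent $m$. So $\operatorname{RSS}(m)\to\sigma^2$ in probability for divergent $m$, and in particular $\widehat\sigma^2\to\sigma^2$.

Put $D_j=y_j^2-2\widehat\sigma^2/n$. By Lemma 7.2, for any selectors $m\le l$ with $l$ divergent,
$$\sum_{m<j\le l}j^\beta D_j=(1+o_P(1))\,\Theta_\beta(m,l)-W_\beta(m,l)+o_P(vl^{1+\beta}).\tag{16}$$

Let $a_j=\langle b,\psi_j\rangle_f$, $\bar b_m=b-\Pi_mb$ and $T(m)=\|\bar b_m\|_f^2$. Define
$$R_\alpha(m)=\sum_{j>m}j^\alpha a_j^2+v\,\frac{m^{1+\alpha}}{1+\alpha}.$$
Let $\widehat R_\alpha(m)$ be the same quantity with $a_j$ replaced by $\theta_j$ for $j\le M$. Note that
$$m^\alpha R_0(m)\le(1+\alpha)R_\alpha(m).\tag{17}$$

**Lemma 7.3.** *For any basis, let $b\notin\bigcup_mS_m$ satisfy $Q_\alpha(b)<\infty$, with $\alpha\ge0$. Uniformly in $m\le M$,*
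$$\|\widehat\Pi_m\bar b_m\|_f^2=o_P(T(m)),\qquad\widehat R_\alpha(m)=(1+o_P(1))R_\alpha(m).$$
*For divergent $m$, $Q_\alpha(\widehat b_m-b)=(1+o_P(1))R_\alpha(m)$.*

*Proof.* We have $\mathbb E\sum_{j\le M}\langle\bar b_M,\psi_j\rangle_n^2\le K(M)T(M)/n$. Hence $\|\widehat\Pi_M\bar b_M\|_n^2=o_P(T(M))$. The function $\bar b_m-\bar b_M$ lies in $S_M$ and is $f$-orthogonal to $S_m$. Therefore
$$|\langle\bar b_m-\bar b_M,t\rangle_n|\le\delta_nT(m)^{1/2}\|t\|_f\qquad(t\in S_m).$$
The first claim follows from these two bounds.

Next, uniformly in $m$,
$$\sum_{m<j\le M}\theta_j^2=\operatorname{dist}_n(\Pi_Mb+\widehat\Pi_M\bar b_M,\,S_m)^2=T(m)-T(M)+o_P(T(m)).$$
So replacing $a_j$ by $\theta_j$ for $j\le M$ multiplies all the tails $T(m)$ by a uniform factor $1+o_P(1)$. The sum $\sum_{j>m}j^\alpha a_j^2$ is a combination of tails with nonnegative coefficients, which gives the second claim.

Finally, put $\pi=\sum_{j\le m}\zeta_j\widehat\psi_j$. Then
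$$Q_\alpha(\widehat b_m-b)=Q_\alpha(\pi+\widehat\Pi_m\bar b_m)+Q_\alpha(\bar b_m).$$
By (15), or directly if $\alpha=0$, $Q_\alpha(\pi)=(1+O(\delta_n))\sum_{j\le m}j^\alpha\zeta_j^2$. By Lemma 7.2, this is $(1+o_P(1))vm^{1+\alpha}/(1+\alpha)$. Moreover, $Q_\alpha(\widehat\Pi_m\bar b_m)=o_P(m^\alpha T(m))=o_P(R_\alpha(m))$. ∎

### 7.7. Proof of Theorem 5.2

Let $b\in H_*^r$, $\alpha=2r/d$ and $c_0=1$. Lemmas 7.1 and 7.3, with (17), give
$$L_r(m)=(c_r+o_P(1))R_\alpha(m)=(c_r+o_P(1))\widehat R_\alpha(m)\qquad\text{for divergent }m.\tag{18}$$
A slowly growing $m$ shows that $\min L_r\to0$ in probability. On the other hand, $\nabla^rb$ is at a positive distance from $\nabla^rS_j$ for each fixed $j$. So $m_r^*$ is divergent, as is every selector with $\mathcal E_r=O_P(1)$. The minimizer of $R_\alpha$ over $[0,M]$ also tends to infinity.

The selector $\widehat m_q$ is divergent too. Indeed, given $j$, pick $l>j$ with $a_l\ne0$. As $y_l^2\to a_l^2$ in probability, criterion (2) prefers $l$ to all dimensions up to $j$ with probability tending to one.

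**(i)** Put $\beta=2q/d$, $k=\widehat m_q$, $m=m_r^*$ and $l=k\vee m$. Let $\Gamma$ be the larger of $(1+\alpha)/(1+\beta)$ and its inverse. We omit the arguments $(k\wedge m,l)$ of $\Theta$ and $W$, and we write $e$ for terms that are $o_P(vl^{1+\alpha})$. With $x=(k\wedge m)/l$,
$$W_\alpha=vl^{1+\alpha}\frac{1-x^{1+\alpha}}{1+\alpha},\qquad l^{\alpha-\beta}W_\beta=vl^{1+\alpha}\frac{1-x^{1+\beta}}{1+\beta}.\tag{19}$$
The minimality of $k$ means that
$$\sum_{k<j\le i}j^\beta D_j\le0\quad(k<i\le M),\qquad\sum_{i<j\le k}j^\beta D_j\ge0\quad(0\le i<k).\tag{20}$$

*Suppose that $m>k$.* If $\alpha\le\beta$, then $j^{\alpha-\beta}$ is nonincreasing. Summation by parts in (20) gives $\sum_{k<j\le m}j^\alpha D_j\le0$, and (16) gives $\Theta_\alpha\le W_\alpha+e$. If $\alpha>\beta$, then (16), (19) and (20) give
$$\Theta_\alpha\le l^{\alpha-\beta}\Theta_\beta\le l^{\alpha-\beta}W_\beta+e\le\Gamma W_\alpha+e.$$
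In both cases, since $W_\alpha\le\widehat R_\alpha(m)$,
$$\widehat R_\alpha(k)=\widehat R_\alpha(m)+\Theta_\alpha-W_\alpha\le\Gamma\widehat R_\alpha(m)+e.$$

*Suppose that $m<k$.* If $\alpha\ge\beta$, summation by parts gives $\sum_{m<j\le k}j^\alpha D_j\ge0$, and so $\Theta_\alpha\ge W_\alpha-e$. If $\alpha<\beta$, then
$$\Theta_\alpha\ge l^{\alpha-\beta}\Theta_\beta\ge l^{\alpha-\beta}W_\beta-e\ge W_\alpha/\Gamma-e.$$
In both cases, since $\Theta_\alpha\le\widehat R_\alpha(m)$,
$$\widehat R_\alpha(k)=\widehat R_\alpha(m)+W_\alpha-\Theta_\alpha\le\Gamma\widehat R_\alpha(m)+e.$$

As $e=o_P(\widehat R_\alpha(k)+\widehat R_\alpha(m))$, (18) concludes.

**(ii)** Let $m_i=(i+1)!$, and let $(\tau_i)$ be a sequence of positive rationals taking each such value infinitely often. For an increasing sequence of integers $n_i$, put
$$E_i=\tau_im_i\sigma^2/n_i,\qquad b=\sum_{i\ge1}\sqrt{E_i}\,\psi_{m_i}.$$
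Starting from $n_0=1$, choose $n_i$ so large that
$$m_i\le M_{n_i},\qquad m_i^{\,i}E_i\le2^{-i}/n_{i-1},\tag{21}$$
and that $\|\sqrt{E_i}\psi_{m_i}\|_{C^i}\le2^{-i}$. Then $b\in C^\infty$.

Take $n=n_i$ along a subsequence on which $\tau_i=\tau$. By (21), the terms of $b$ of index greater than $i$ contribute $o(v)$ to each $R_\alpha$. Therefore:

- for $m<m_i$, $R_\alpha(m)\ge\tau vm_i^{1+\alpha}$, with asymptotic equality at $m=m_{i-1}$;
- for $m\ge m_i$, $R_\alpha(m)\ge vm_i^{1+\alpha}/(1+\alpha)$, with asymptotic equality at $m=m_i$.

Let $k$ be a selector as in the statement. It is divergent, so that (18) gives
$$\mathcal E_s(k)\ge\tau(1+2s/d)-o_P(1)\ \text{ on }\{k<m_i\},\qquad\mathcal E_r(k)\ge\frac1{\tau(1+2r/d)}-o_P(1)\ \text{ on }\{k\ge m_i\}.$$
If (5) fails, some rational $\tau$ makes the first constant larger than $C_s$ and the second larger than $C_r$. Both events then have probability tending to zero, which is absurd.

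**(iii)** Necessity follows from (ii). Conversely, (5) and $C_r\ge1$ give $(d+2s)/C_s\le C_r(d+2r)$ for all $r,s\in\mathcal R$. So the stated $q$ is nonnegative and satisfies
$$(d+2r)/C_r\le d+2q\le C_r(d+2r)\qquad(r\in\mathcal R).$$
Now apply (i). ∎

### 7.8. Proof of Theorem 5.3

**Efficiency for $b$.** We claim that each of the four rules minimizes $\operatorname{RSS}(m)+2s_mm/n$, where $s_m=O_P(1)$ uniformly, and $s_m\to\sigma^2$ in probability for divergent $m$. This is clear for $C_p$. It is also clear for AIC and generalized cross-validation, which minimize $\operatorname{RSS}(m)e^{2m/n}$ and $\operatorname{RSS}(m)(1-m/n)^{-2}$.

The leave-one-out criterion is $n^{-1}\sum_i\widehat\varepsilon_i^{\,2}(1-h_i)^{-2}$. Here $\widehat\varepsilon_i$ are the residuals, and the leverages satisfy $\sum_ih_i=m$ and $h_i\lesssim m/n$. Hence $s_m=(1+o(1))m^{-1}\sum_ih_i\widehat\varepsilon_i^{\,2}$. By Chebyshev's inequality,
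$$\mathbb P_X\Big(\max_{1\le m\le M}\Big|\frac1m\sum_ih_i\varepsilon_i^2-\sigma^2\Big|>\eta\Big)\lesssim\frac M{n\eta^2}\to0.$$
Also $m^{-1}\sum_ih_i(\widehat\varepsilon_i-\varepsilon_i)^2\lesssim\|b-\widehat b_m\|_n^2$. The claim follows.

A minimizer $k$ of such a criterion is divergent, by the argument used for $\widehat m_q$. Comparing it with $m_0^*$ and using (16) with $\beta=0$ gives $\widehat R_0(k)\le(1+o_P(1))\widehat R_0(m_0^*)$. So $\mathcal E_0(k)\to1$. For the first three rules, this argument holds for any basis.

**The bound.** Let $\mathcal E_0(k)\to1$. By (18), $\Delta=R_0(k)-\min R_0$ is $o_P(\min R_0)$, the minimum being over $[0,M]$. Moreover,
$$\sum_{k<j\le i}(a_j^2-v)\le\Delta\quad(k<i\le M),\qquad\sum_{i<j\le k}(a_j^2-v)\ge-\Delta\quad(0\le i<k).$$
Put $m=m_r^*$ and $l=k\vee m$. Bounding $j^\alpha$ by $l^\alpha$ in the first case, and summing by parts in the second, we get
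$$\sum_{k<j\le m}j^\alpha a_j^2\le(1+\alpha)W_\alpha+l^\alpha\Delta\quad(m>k),\qquad\sum_{m<j\le k}j^\alpha a_j^2\ge W_\alpha-l^\alpha\Delta\quad(m<k).\tag{22}$$
Therefore
$$R_\alpha(k)\le R_\alpha(m)+\alpha W_\alpha\mathbf 1_{\{m>k\}}+l^\alpha\Delta.\tag{23}$$
By (17), $l^\alpha\Delta=o_P(l^\alpha R_0(l))=o_P(R_\alpha(l))$. As $W_\alpha\le R_\alpha(m)$ when $m>k$, (18) gives $\mathcal E_r(k)\le1+\alpha+o_P(1)$. Sharpness is (5) for the orders $0$ and $r$, with $C_0=1$.

**Regular decay.** Put $i=k\wedge m$. By (18), each of $i$ and $l$ minimizes $R_\beta$ up to a factor $1+o_P(1)$, for some $\beta\in\{0,\alpha\}$. As $\gamma>\alpha$, a dyadic decomposition gives $R_\beta(j)=O(j^\beta(T(j)+vj))$.

Fix $u>1$, work on the event $\{l\ge ui\}$, and put $i'=\lceil l/u\rceil\ge i$. For either value of $\beta$,
$$R_\beta(i)-R_\beta(\lfloor ui\rfloor)\ge i^\beta\big(T(i)-T(\lfloor ui\rfloor)\big)-v(ui)^\beta(u-1)i,$$
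$$R_\beta(i')-R_\beta(l)\le(ui')^\beta\big(T(i')-T(\lfloor ui'\rfloor)\big)-v(i')^\beta(l-i').$$
The near-minimality of $i$ and of $l$ then yields
$$(1-u^{-\gamma})T(i)\le\big(u^\alpha(u-1)+o_P(1)\big)vi,\qquad(1-u^{-\gamma})T(i')\ge\big(u^{-\alpha}(u-1)-o_P(1)\big)vi'.$$
Since $T(i')\le T(i)$, we obtain $l\le ui'\le(u^{1+2\alpha}+o_P(1))\,i$.

As $u>1$ is arbitrary, $k/m\to1$ in probability. This applies in particular to $k=m_0^*$. Finally $W_\alpha=o_P(R_\alpha(l))$, and (23) gives $\mathcal E_r(k)\to1$. ∎

### 7.9. Proof of Theorem 5.4

Put $\omega_\pm=(1\pm\rho)^2$ and $\omega=1+\rho^2$, so that $P=\max(2\omega_+/\omega,\ \omega/\omega_-)\ge2$. With $z=z(b)$ and $F$ as in (14), define
$$R(m)=F(z\mathbf 1_{>m})+\omega vm^2/2\asymp R_1(m).$$

**Step 1: the loss.** Let $m$ be divergent and $w_j=\langle\varepsilon,\psi_j\rangle_n$. Apply Lemma 7.2 with $\chi_j=\psi_j$, and with $\chi_j=\psi_{j+2}-\rho\psi_j$ for $j\le M-2$. This gives
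$$\sum_{j\le m}w_j^2=O_P(vm),\quad w_{m-1}^2+w_m^2=o_P(vm),\quad\sum_{j\le m-2}j(w_{j+2}-\rho w_j)^2=(\omega+o_P(1))\frac{vm^2}2 .$$
The coefficients of $\widehat\Pi_m\varepsilon$ in the basis $(\psi_j)$ are $\widehat G_m^{-1}(w_j)_{j\le m}$. By Lemma 7.3,
$$\widehat b_m-b=\sum_{j\le m}w_j\psi_j-\bar b_m+t,\qquad t\in S_m,\quad\|t\|_f^2=o_P(R_0(m)).$$
By (17), $F(z(t))=o_P(R(m))$. The three estimates above show that $F(z(\sum_{j\le m}w_j\psi_j))=(\omega+o_P(1))vm^2/2$. Among the $w_j$, the cross term with $\bar b_m$ involves only $w_{m-1}$ and $w_m$, and it is $o_P(R(m))$. Hence, by (14) and (17),
$$L_1(m)=(c_*+o_P(1))R(m).\tag{24}$$
As in Section 7.7, $m_1^*$ and every selector with $\mathcal E_0\to1$ are divergent. The efficiency of $C_p$ for $b$ was proved in Section 7.8.

**Step 2: the upper bound.** We have
$$F(z)=\omega_-\|z\|^2+\rho\sum_j(z_{j+2}-z_j)^2=\omega_+\|z\|^2-\rho\sum_j(z_{j+2}+z_j)^2 .$$
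Let $x$ be supported on the indices up to $i$, and $y$ on the indices beyond $i$. Put $s=y_{i+1}^2+y_{i+2}^2$. Dropping the terms with $j\le i$ from the two sums gives
$$\omega_-\|x\|^2+F(y)-\rho s\le F(x+y)\le\omega_+\|x\|^2+F(y)+\rho s.$$
The definition of $F$ shows that $s\le F(y)$. The first identity shows that $\omega_-s\le F(y)-\rho s$, and hence $F(y)\le(\omega/\omega_-)(F(y)-\rho s)$. Therefore
$$\omega\|x\|^2+F(y)\le\frac\omega{\omega_-}F(x+y),\qquad F(x+y)\le\omega_+\|x\|^2+2F(y).\tag{25}$$

Let $\mathcal E_0(k)\to1$, $m=m_1^*$ and $l=k\vee m$. Take $x=z\mathbf 1_{(k\wedge m,\,l]}$ and $y=z\mathbf 1_{>l}$. The inequalities (22), with $\alpha=1$, do not depend on the basis.

If $m<k$, then $W_1\le\|x\|^2+l\Delta$, and the first inequality in (25) gives
$$R(k)=F(y)+\omega W_1+\omega vm^2/2\le PR(m)+\omega l\Delta.$$
If $m>k$, then $\|x\|^2\le2W_1+l\Delta$, and the second gives
$$R(k)\le2\omega_+W_1+2F(y)+\omega vk^2/2+\omega_+l\Delta\le PR(m)+\omega_+l\Delta.$$
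As $l\Delta=o_P(R(l))$, (24) concludes.

**Step 3: sharpness.** Take $m_i$, $\tau_i$, $E_i$ and $n_i$ as in Section 7.7, subject to (21), and put $h_i=\lfloor\sqrt{m_i}\rfloor$. Choose the coefficients $a_j$, $m_{i-1}<j\le m_i$, with sum of squares $E_i$, as follows:

- if $\tau_i<1$, they vanish except on the last $h_i$ indices, where they have equal modulus and satisfy $a_{j+2}=-a_j$;
- if $\tau_i\ge1$, they are all equal.

With $a_1=0$, the function $b=\sum a_j\psi_j$ lies in $\mathcal D$, and $b'$ has infinitely many nonzero coefficients. Let $\mathcal E_0(k)\to1$, and take $n=n_i$ along a subsequence on which $\tau_i=\tau$.

If $\tau<1$, then $R_0(m_{i-1})\sim\tau vm_i$, while $R_0(m)\ge vm$ for all $m$. So $k<m_i-h_i$ with probability tending to one. On this event $R(k)\ge(1-o(1))\,\omega_+\tau vm_i^2$, whereas $R(m_i)\sim\omega vm_i^2/2$. By (24), $\mathcal E_1(k)\ge2\tau\omega_+/\omega-o_P(1)$.

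If $\tau>1$, then $R_0(m_i)\sim vm_i$, while
$$R_0(m)\ge vm_i+(\tau-1)v(m_i-m)-o(vm_i)\qquad(m\le m_i).$$
So $k\ge(1-o_P(1))m_i$, and $R(k)\ge(1-o_P(1))\,\omega vm_i^2/2$. On the other hand, $R(m_{i-1})\sim\omega_-\tau vm_i^2/2$. By (24), $\mathcal E_1(k)\ge\omega/(\tau\omega_-)-o_P(1)$.

Since $\tau$ can be taken arbitrarily close to $1$ on either side, no constant smaller than $P$ is valid. ∎
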